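# Clock-Free Output-Feedback Stabilization of Aperiodic Sampled-Data Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear controllers for impulsive systems with a range dwell-time condition often have matrices that depend on the time since the last impulse. We ask when this clock can be dropped if the controller order is left free. For sampled-data plants with $n$ states, $m\le n$ held inputs and $p\le n$ sampled outputs, the generic answer is a dimension count. If $m(n-p)<n$, a generic plant has a stabilizing impulsive output-feedback controller with constant matrices on every range on which some causal state feedback achieves uniform exponential stability. For $m=1$ this holds for every detectable plant. If $m(n-p)\ge n$, then on every sufficiently narrow range there is an open set of plants that can be stabilized with a clock, but by no linear impulsive controller with constant matrices. For a benchmark oscillator, we show that the clock gains nothing with the hold, and we compute exactly what it gains without the hold.

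## 1. Introduction

Aperiodic sampled-data systems can be modeled as impulsive systems whose jump times are known only to satisfy a range dwell-time condition; see Hetel et al. (2017). Building on Briat (2013), Holicki and Scherer (2020) design two kinds of output-feedback controllers for such systems. The matrices of an *impulsive LTV controller* depend on a clock, and those of an *impulsive LTI controller* are constant. Their linear matrix inequalities (LMIs) for the second kind are only sufficient, and their example shows a loss in the admissible dwell-times.

In this paper we ask whether such a loss is caused by the design method or by the absence of the clock. Our main result, Theorem 5, answers this for generic sampled-data plants of each size $(n,m,p)$. The clock is redundant on all ranges for almost all plants if and only if
$$m(n-p)<n.$$
In that case, even causal nonlinear feedback of the full state tolerates no further ranges. The same holds for every detectable single-input plant, whichever outputs are measured. For these plants, feasibility of the LTV design LMIs also yields an explicit LTI controller of the same order $n+m$.

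Sufficient conditions for related output-feedback problems are given by Merco et al. (2022) and, for fixed discrete-time controllers, by Schwarzmann and Lunze (2026). Such conditions cannot show that one class of controllers is weaker than another. The closest exact results concern switched and parameter-varying systems. Blanchini and Miani (2003) and Blanchini et al. (2007, 2009) turn polyhedral Lyapunov functions into linear dynamic controllers and prove duality and separation principles. Lee and Khargonekar (2009) study stabilizability and detectability with gains that depend on past modes. Alves Lima et al. (2026) use a value function that is a norm to remove memory from nonlinear state feedback.

Our general criterion, Theorem 3, adapts these ideas to impulsive controllers with constant matrices. The main new step is to observe that the velocity of a plant with held input obeys an impulse-actuated system, which can often be identified with the transpose of the estimation error dynamics. To our knowledge, neither the dimension threshold nor its single-input case has appeared before.

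**Outline.** Section 2 collects the analysis facts we need. Section 3 characterizes the impulsive plants that have an LTI controller and shows that its order cannot be bounded in general. Section 4 contains the main results, and Section 5 settles the question for the example of Holicki and Scherer (2020). The longer proofs are in the appendix.

**Notation.** We write $f(t^-)$ for a left limit, $\mathbb S^n$ for the real symmetric matrices and $X^\dagger$ for the pseudoinverse. The Euclidean norm is $\|\cdot\|$, while $\|\cdot\|_1$ is the $1$-norm or its induced matrix norm. For $P\succ0$ we set $\|v\|_P^2:=v^\top Pv$.

## 2. Analysis

A *range* is an interval $\mathcal T=[T_{\min},T_{\max}]$ with $0<T_{\min}<T_{\max}$. A sequence $0=t_0<t_1<\dots$ is *admissible* if $t_{k+1}-t_k\in\mathcal T$ for all $k$. Its clock is $\theta(t):=t-t_k$ for $t\in[t_k,t_{k+1})$. For continuous $F$ and $F_J$, consider
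$$\dot x(t)=F(\theta(t))x(t),\qquad x(t_k)=F_J(\theta(t_k^-))x(t_k^-),\quad k\ge1. \tag{1}$$
This system is *stable* if there are $M,\gamma>0$ such that $\|x(t)\|\le Me^{-\gamma t}\|x(0)\|$ for all initial states and all admissible sequences. We call it *certified* if some $X\in C^1([0,T_{\max}],\mathbb S^n)$ satisfies
$$X\succ0,\quad \dot X+F^\top X+XF\prec0\ \text{ on }[0,T_{\max}],\qquad F_J^\top X(0)F_J\prec X\ \text{ on }\mathcal T. \tag{2}$$

Let $\dot\Psi=F\Psi$ with $\Psi(0)=I$. The *return map* $\Lambda(T):=F_J(T)\Psi(T)$ takes $x(t_k)$ to $x(t_{k+1})$ if $t_{k+1}-t_k=T$. Stability is equivalent to uniform geometric decay of the products $\Lambda(T_k)\cdots\Lambda(T_1)$.

We call a continuous family $\Lambda$ *contractive* if $\Lambda^\top P\Lambda\prec P$ on $\mathcal T$ for one constant $P\succ0$. This is equivalent to $\Lambda P^{-1}\Lambda^\top\prec P^{-1}$. Hence contractivity is preserved by transposition, as well as by constant changes of coordinates.

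The following facts are standard; for (a), compare Briat (2013).

**Lemma 1.**

*(a) The system (1) is certified if and only if its return map is contractive. In this case it is stable.*

*(b) A continuous block triangular family is contractive if its diagonal blocks are. The same holds for uniform geometric decay of products.*

*(c) For constant matrices, the system $(F,F_J)$ is stable if and only if $(F^\top,F_J^\top)$ is.*

**Proof.** (a) By (2), the function $\Psi^\top X\Psi$ decreases, so we can take $P=X(0)$. Conversely, take $X(\tau)=e^{-\varepsilon\tau}\Psi(\tau)^{-\top}P\Psi(\tau)^{-1}$ with small $\varepsilon>0$. Stability follows from compactness of $\mathcal T$.

(b) For contractivity, rescale the blocks of coordinates until the off-diagonal blocks are small. For decay, use variation of constants.

(c) The transpose of $F_J^\top e^{F^\top T_k}\cdots F_J^\top e^{F^\top T_1}$ is $e^{FT_1}\Lambda(T_2)\cdots\Lambda(T_k)F_J$. ∎

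## 3. Synthesis

### 3.1 Existence of Impulsive LTI Controllers

Consider the plant
$$\begin{pmatrix}\dot x\\ y\end{pmatrix}=\begin{pmatrix}A&B\\ C&0\end{pmatrix}\begin{pmatrix}x\\ u\end{pmatrix},\qquad
\begin{pmatrix}x(t_k)\\ y_J(k)\end{pmatrix}=\begin{pmatrix}A_J&B_J\\ C_J&0\end{pmatrix}\begin{pmatrix}x(t_k^-)\\ u_J(k)\end{pmatrix} \tag{3}$$
and controllers of any finite order of the form
$$\begin{pmatrix}\dot x_c\\ u\end{pmatrix}=\mathcal K(\theta(t))\begin{pmatrix}x_c\\ y\end{pmatrix},\qquad
\begin{pmatrix}x_c(t_k)\\ u_J(k)\end{pmatrix}=\mathcal K_J(\theta(t_k^-))\begin{pmatrix}x_c(t_k^-)\\ y_J(k)\end{pmatrix}. \tag{4}$$
We speak of an *LTV controller* if $\mathcal K,\mathcal K_J$ are continuous, and of an *LTI controller* if they are constant. An LTI controller still jumps at the instants $t_k$ and flows in between.

A controller is *stabilizing* or *certifying* if the closed loop is stable or certified, respectively. The LMIs in Theorem 4 of Holicki and Scherer (2020), and in their Corollary 7 for sampled-data plants, are feasible exactly if a certifying LTV controller exists.

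For comparison we use a much larger class of control laws. A *strategy* assigns to each admissible sequence a locally integrable input $u$ and a sequence $u_J$. The restriction of $u$ to $[0,t)$ may depend only on the impulse instants in $[0,t)$, and $u_J(k)$ only on $t_1,\dots,t_k$.

The plant is *causally stabilizable* if there are $M,\gamma>0$ such that, for each $x(0)$, some strategy achieves $\|x(t)\|\le Me^{-\gamma t}\|x(0)\|$ for all admissible sequences. This covers exponential stabilization by nonlinear state feedback with unlimited memory.

If the state is measured, the clock is never needed.

**Lemma 2.** *If (3) is causally stabilizable and $C=C_J=I$, then it has a stabilizing LTI controller.*

The construction is given in the appendix. For output feedback we need the *transposed plant*, obtained by transposing both block matrices in (3).

**Theorem 3.** *For a given range, the following statements are equivalent.*

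*(i) The plant (3) has a stabilizing LTI controller.*

*(ii) The plant and its transpose both have stabilizing LTV controllers.*

*(iii) The plant and its transpose are both causally stabilizable.*

**Proof.** Transposing the plant and the matrices $\mathcal K,\mathcal K_J$ transposes the closed-loop matrices. Hence (i) implies (ii) by Lemma 1(c). A controller started at $x_c(0)=0$ generates a strategy for each $x(0)$, so (ii) implies (iii).

Suppose that (iii) holds. Lemma 2 provides an LTI state-feedback controller $\Sigma_s$ for (3). We also apply Lemma 2 to the transposed plant and transpose the result. By Lemma 1(c), this gives an LTI controller $\Sigma_o$ with outputs $v,v_J$ that stabilizes
$$\dot e=Ae+v,\qquad e(t_k)=A_Je(t_k^-)+v_J(k)$$
from the measurements $Ce$ and $C_Je(t_k^-)$. Now set
$$\dot{\hat x}=A\hat x+Bu-v,\qquad \hat x(t_k)=A_J\hat x(t_k^-)+B_Ju_J(k)-v_J(k).$$
Feed $\Sigma_o$ with $y-C\hat x$ and $y_J(k)-C_J\hat x(t_k^-)$, and feed $\Sigma_s$ with $\hat x$. With $e=x-\hat x$, the closed loop is a cascade of the two stable loops. Lemma 1(b) yields (i). ∎

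The transposed plant appears for a simple reason. In an LTI controller, the weight with which a sample enters later inputs depends only on impulse times from that sample onward. Transposition reverses time and turns this restriction into causality. An LTV controller can also use the length of the interval that precedes the sample.

### 3.2 Controller Order

For general impulsive plants, the order in Theorem 3 has to be left free, even if the LTV design LMIs are feasible.

**Theorem 4.** *There are a range and plants (3), indexed by $\rho\in(0,1)$, with five states, one input and one output, that have the following properties. Each has a certifying LTV controller of order zero and a stabilizing LTI controller. The least order of a stabilizing LTI controller tends to infinity as $\rho\to1$.*

The plants and the proof are given in the appendix.

## 4. Application to Sampled-Data Systems

Let $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$ and $C\in\mathbb R^{p\times n}$. As usual, we regard the held input as a state and write the sampled-data plant $(A,B,C)$ as
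$$\begin{aligned}&\dot x=Ax+Bu,\qquad \dot u=0,\\ &x(t_k)=x(t_k^-),\qquad u(t_k)=u_J(k),\qquad y_J(k)=Cx(t_k^-).\end{aligned} \tag{5}$$
This is a plant (3) without inputs or outputs in its flow component.

We call $(A,B,C)$ *clock-free* if (5) has a stabilizing LTI controller on every range on which it is causally stabilizable. For such a plant, LTI output feedback, LTV output feedback and causal state feedback succeed on exactly the same ranges.

**Theorem 5.** *Let $1\le m,p\le n$.*

*(a) If $m(n-p)<n$, then all plants outside a proper algebraic subset are clock-free.*

*(b) If $m=1$, then every plant with $(A,C)$ detectable is clock-free.*

*(c) If $m(n-p)\ge n$, then there is $\eta>0$ with the following property. For every range with $T_{\min}\ge(1-\eta)T_{\max}$, there is a nonempty open set of plants that have a certifying LTV controller of order $n+m$, but no stabilizing LTI controller of any order.*

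The exceptional set in (a) does not depend on the range, and detectability in (b) is meant in the ordinary continuous-time sense. Part (c) shows that arbitrarily small jitter can separate the two controller classes.

The proof is given in the appendix. Its positive parts rest on the following notion. We call $(A,B,C)$ *symmetrizable* if there are an invertible $S$ and some $W\in\mathbb R^{m\times p}$ with
$$SA=A^\top S,\qquad SB=C^\top W^\top. \tag{6}$$
For $W=I$, this is the classical relation satisfied by minimal realizations of reciprocal systems; see Willems (1972).

Choose coordinates in which $A=\operatorname{diag}(A_u,A_s)$, where $A_s$ is Hurwitz and the eigenvalues of $A_u$ have nonnegative real parts. The corresponding blocks $(A_u,B_u,C_u)$ form the *unstable part*.

**Theorem 6.** *A plant with a symmetrizable unstable part is clock-free.*

**Proof.** Let $S,W$ satisfy (6) for the unstable part, and suppose that (5) is causally stabilizable on some range. The transpose of (5) is
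$$\dot\xi=A^\top\xi,\quad \dot\zeta=B^\top\xi,\qquad \xi(t_k)=\xi(t_k^-)+C^\top w(k),\quad \zeta(t_k)=0, \tag{7}$$
with jump input $w$. By Theorem 3, it suffices to show that (7) is causally stabilizable.

The pair $(A_u,B_u)$ is controllable, since an uncontrollable mode of $A_u$ could not decay. Thus $(A_u\ \ B_u)$ has full row rank. Given $\xi(0)$, we can therefore choose $x(0)$ and $u(0)$, depending linearly on $\xi(0)$, such that
$$S\big(A_ux_u(0)+B_uu(0)\big)=\xi_u(0).$$
Run a stabilizing strategy for (5) from this state, and let $\Delta_k:=u(t_k)-u(t_k^-)$. Because the input is held, the velocity $v:=A_ux_u+B_uu$ satisfies
$$\dot v=A_uv,\qquad v(t_k)=v(t_k^-)+B_u\Delta_k.$$

Now $w(k):=W^\top\Delta_k$ is a strategy for (7), and (6) shows that it produces $\xi_u=Sv$. Hence $\xi_u$ and $w$ decay exponentially. So does $\xi_s$, which obeys a Hurwitz flow driven by $w$. Finally, for $t\ge t_1$, the state $\zeta(t)$ is the integral of $B^\top\xi$ since the last impulse, so it decays as well. All bounds are linear in the norm of the initial state and uniform over admissible sequences. ∎

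In particular, every minimal plant with a symmetric transfer matrix is clock-free.

If a quadratic certificate is available, the order need not grow. Consider the following controller of order $n+m$:
$$\begin{aligned}&\dot{\hat x}=A\hat x+B\hat u,\qquad\dot{\hat u}=0,\\
&\hat x(t_k)=\hat x(t_k^-)+L\big(y_J(k)-C\hat x(t_k^-)\big),\qquad \hat u(t_k)=u_J(k)=K\hat x(t_k).\end{aligned} \tag{8}$$
Here $K$ is constant, and $L$ may depend continuously on $\theta(t_k^-)$. With $\Gamma(T):=\int_0^Te^{A\tau}d\tau$, define
$$\Phi(T):=e^{AT}+\Gamma(T)BK,\qquad E(T):=(I-L(T)C)e^{AT}. \tag{9}$$
In the coordinates $(u-\hat u,\ \hat u-K\hat x,\ x-\hat x,\ x)$, the closed-loop return map is block triangular with diagonal blocks $0,0,E,\Phi$. By Lemma 1, the controller (8) is certifying whenever $\Phi$ and $E$ are contractive.

**Theorem 7.** *Suppose that the unstable part is symmetrizable. For a given range, the following statements are equivalent.*

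*(i) The plant (5) has a certifying LTV controller.*

*(ii) There is a gain $K$ for which $\Phi$ is contractive.*

*(iii) There is a certifying controller (8) with constant $K$ and $L$.*

The proof in the appendix gives $L$ by an explicit formula.

**Remark 8.**

- Theorem 7 applies to the generic plants in Theorem 5(a) and to all stabilizable and detectable single-input plants. For them, a state-feedback design already solves the output-feedback problem.
- Once $\hat u=u$, the error $x-\hat x$ does not depend on when the input is updated. The controller constructed for (iii) thus remains stabilizing if the sampler and the hold follow two unrelated admissible sequences.

## 5. Example

Holicki and Scherer (2020) compare their designs, with and without the hold, for $T_{\min}=0.25$ and
$$A=\begin{pmatrix}0.5&\alpha\\-\alpha&0.5\end{pmatrix},\qquad B=\begin{pmatrix}0\\1\end{pmatrix},\qquad C=\begin{pmatrix}1&0\end{pmatrix},\qquad\alpha\in[1,5].$$

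Here (6) holds with $S=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $W=1$. With the hold, the plant is therefore clock-free. By Theorem 7, every range certified by the LTV design is also certified by an LTI controller of order three. Any gap between the two designs is thus caused by the LTI design conditions or their numerical relaxation.

Without the hold, $u$ is a free flow input, and the clock does enlarge the admissible range.

**Proposition 9.** *Without the hold, a stabilizing LTV controller exists if and only if $T_{\max}<\pi/\alpha$. A stabilizing LTI controller exists if and only if, in addition,*
$$\sin\big(\alpha(T_{\max}-T_{\min})\big)<e^{-T_{\min}/2}\sin(\alpha T_{\max})+e^{-T_{\max}/2}\sin(\alpha T_{\min}). \tag{10}$$

The resulting suprema of $T_{\max}$ over controllers of all orders are listed below, rounded to two decimals.

| $\alpha$ | 1 | 2 | 3 | 4 | 5 |
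|---|---|---|---|---|---|
| LTV, no hold | 3.14 | 1.57 | 1.05 | 0.79 | 0.63 |
| LTI, no hold | 1.66 | 1.10 | 0.83 | 0.67 | 0.56 |

## 6. Conclusion

Generic sampled-data plants are clock-free exactly if $m(n-p)<n$, and all detectable single-input plants are clock-free. For these plants, a certified clock-dependent design can be replaced by one with constant matrices and order $n+m$. In the remaining dimensions, the clock is indispensable on open sets of plants.

Our results concern stability only, and the open sets are constructed for narrow ranges. We leave open the value of the clock for performance criteria, and the dimension threshold for a prescribed wide range.

## Appendix A. Technical Proofs

### Proof of Lemma 2

The norm in Step 1 is of the kind used by Alves Lima et al. (2026). The use of polytope coordinates as controller states follows Blanchini and Miani (2003).

**Step 1: A Norm.** Let $\lambda:=e^{-\gamma T_{\min}}$. For solutions with $x(0)=\xi$, define
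$$V(\xi):=\inf_{\text{strategies}}\ \sup_{\text{admissible sequences}}\ \sup_{k\ge0}\ \lambda^{-k}\|x(t_k)\|.$$
Then $\|\xi\|\le V(\xi)\le M\|\xi\|$. Strategies form a vector space, and solutions depend linearly on the pair of initial state and strategy. Hence $V$ is a norm.

Suppose that $V(\xi)<1$, and take a strategy of cost less than one. Before $t_1$, it applies the restriction of a single function $u\in L^1[0,T_{\max}]$. If $t_1=T$, it applies some jump input $w(T)$ and continues with a strategy of cost at most $\lambda$. Thus
$$V\big(A_Jx(T)+B_Jw(T)\big)\le\lambda\quad\text{for all }T\in\mathcal T,$$
where $\dot x=Ax+Bu$ and $x(0)=\xi$.

**Step 2: Polynomial Inputs.** Fix $q\in(\lambda,1)$. Choose finitely many points with $V<1$ whose absolutely convex hull contains $\{V\le\lambda/q\}$, and let $\Xi$ have these points as columns. Then $\Xi\Xi^\dagger=I$, and every vector with $V\le\lambda$ equals $\Xi a$ for some $a$ with $\|a\|_1\le q$.

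Applying Step 1 to each column gives matrix functions $U,U_J,Q$ such that, on $\mathcal T$,
$$R:=A_JZ+B_JU_J-\Xi Q=0,\qquad\|Q\|_1\le q,$$
where $\dot Z=AZ+BU$ and $Z(0)=\Xi$.

Replace $U_J$ and $Q$ by their Bernstein polynomials on $\mathcal T$ of a common large degree. These are convex combinations of finitely many values, so no regularity is needed and $\|Q\|_1\le q$ persists. The new residual $R$ is $A_J$ times the difference between the continuous function $Z$ and its Bernstein polynomial, so it is uniformly small.

Next, approximate $U$ in $L^1$ by a polynomial, which changes $Z$ by a uniformly small amount. We obtain polynomials $U,U_J,Q$ with
$$\max_{\mathcal T}\|Q+\Xi^\dagger R\|_1<1.$$

**Step 3: Realization.** Let $d$ bound the three degrees. Take a block shift matrix $D$ and a matrix $G$ such that $e^{D\tau}G$ is the block column with entries $\tau^jI/j!$, $0\le j\le d$. There are constant matrices $\hat U,\hat U_J,\hat Q$ whose products with $e^{D\tau}G$ equal $U(\tau),U_J(\tau),Q(\tau)$. Define the LTI controller
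$$\dot x_c=Dx_c,\qquad u=\hat Ux_c,\qquad u_J(k)=\hat U_Jx_c(t_k^-),\qquad x_c(t_k)=Ga_k,$$
where
$$a_k:=\Xi^\dagger\big(A_Jx(t_k^-)+B_Ju_J(k)\big)+(I-\Xi^\dagger\Xi)\hat Qx_c(t_k^-).$$
For every initial state and all $k\ge1$, we have $x(t_k)=\Xi a_k$. With $T=t_{k+1}-t_k$, it follows that
$$a_{k+1}=\big(\Xi^\dagger(\Xi Q+R)+(I-\Xi^\dagger\Xi)Q\big)(T)\,a_k=(Q+\Xi^\dagger R)(T)\,a_k.$$
Thus $a_k$ decays geometrically, and the closed loop is stable. ∎

### Proof of Theorem 4

**Step 1: The Plants.** Let
$$g(s):=1+\int_{-1}^s\frac{d\sigma}{2-\sqrt{1-\sigma^2}}\quad\text{for }|s|\le1,\qquad\mathcal T:=[1,g(1)].$$
The inverse $f_*:=g^{-1}\in C^1(\mathcal T)$ satisfies
$$f_*^2+(f_*'-2)^2=1,\qquad f_*(1)=-1,\qquad f_*'(1)=2. \tag{A.1}$$
Set $\omega:=2\pi/(g(1)-1)$. The plant has states $w\in\mathbb R$ and $z,q\in\mathbb R^2$. Its flow is
$$\dot w=0,\quad\dot z_1=z_2+2w,\quad\dot z_2=u,\quad\dot q_1=\omega q_2,\quad\dot q_2=-\omega q_1,\quad y=w,$$
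and its jumps are
$$w(t_k)=\rho\,q_1(t_k^-),\qquad q(t_k)=z(t_k^-),\qquad z(t_k)=0.$$

**Step 2: The Controllers.** Fix $c\in(1,1/\rho)$. Extend $f_*$ to a $C^1$ function on $[0,g(1)]$ with value $0$ and slope $2$ at the origin. Approximation in $C^1$ gives a polynomial $f$ with $f(0)=0$, $f'(0)=2$ and $f^2+(f'-2)^2\le c^2$ on $\mathcal T$.

Under $u=f''(\theta)y$, the flow from $z=0$ gives $z=(f,f'-2)^\top w$. The return map is block triangular with a zero block for $z$. Its block for $(w,q)$ multiplies $cw^2+\rho\|q\|^2$ by at most $\rho c<1$. This controller is therefore certifying.

A chain of integrators, driven by $y$ and reset to zero at each impulse, generates the signals $\theta^jy/j!$ after the first impulse. A linear combination of these signals and $y$ reproduces $f''(\theta)y$, which yields a stabilizing LTI controller.

**Step 3: A Necessary Condition.** Every stable closed loop has an initial state with $w=1$ and $z=0$ whose flow satisfies $\|z(T)\|<1/\rho$ for all $T\in\mathcal T$.

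Indeed, suppose otherwise. Then from any state with $z=0$ and $w\ne0$, some dwell-time produces $\|q\|\ge|w|/\rho$ after the jump. By the choice of $\omega$, a second dwell-time rotates $q$ onto the first axis. After the second jump, $z=0$ and $|w|$ has not decreased. Repeating this contradicts stability.

**Step 4: Growth of the Order.** Suppose that stabilizing LTI controllers of order at most $d$ exist for a sequence $\rho_i\to1$. Let $f_i$ be the component $z_1$ of the flow from Step 3. Then
$$f_i^2+(f_i'-2)^2<\rho_i^{-2}\quad\text{on }\mathcal T.$$
By the Arzelà–Ascoli theorem, a subsequence converges uniformly to a Lipschitz function $f$ with $|f|\le1$. Integrating the lower bound on $f_i'$ and passing to the limit gives $f'\ge2-\sqrt{1-f^2}$ almost everywhere. Thus $g\circ f$ maps $\mathcal T$ into itself and has derivative at least one almost everywhere. This forces $f=f_*$.

By the Cayley–Hamilton theorem, $\chi_i(d/dt)f_i=0$ for a polynomial $\chi_i$ of degree at most $d+5$, which we scale to have a coefficient vector of norm one. A subsequence converges to some $\chi\ne0$, and $\chi(d/dt)f_*=0$ holds in the sense of distributions in the interior of $\mathcal T$. Hence $f_*$ is the restriction of an entire function. Differentiating the first identity in (A.1) at $T=1$ now gives $-4=0$, a contradiction. ∎

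### Proof of Theorem 5

**Part (a).** Let $r:=n-p$, so that $mr<n$. We solve (6) for one plant and extend the solution rationally.

For $i\le mr$, choose unit vectors $\nu_i\in\mathbb R^r$ and $b_i\in\mathbb R^m$ such that the matrices $\nu_ib_i^\top$ form the standard basis of $\mathbb R^{r\times m}$. For $mr<i\le n$, let all entries of $\nu_i$ and $b_i$ equal one. Let $N_0$ and $B_0$ have rows $\nu_i^\top$ and $b_i^\top$. Since $N_0$ has rank $r$, there is $C_0\in\mathbb R^{p\times n}$ with $\ker C_0=\operatorname{im}N_0$. Set $A_0:=\operatorname{diag}(1,\dots,n)$. If $r=0$, the matrix $N_0$ is empty and the argument is unchanged.

Cramer's rule provides a basis matrix $N(C)$ of $\ker C$ that is rational in $C$ and satisfies $N(C_0)=N_0$. Consider the linear map
$$\mathcal L(S):=\big(SA-A^\top S,\ N(C)^\top SB\big)$$
from $\mathbb S^n$ to the product of the skew-symmetric matrices and $\mathbb R^{r\times m}$.

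At $(A_0,B_0,C_0)$ this map is onto. Indeed, its first component has entries $(j-i)S_{ij}$, while $\operatorname{diag}(s_i)$ is mapped to $(0,\sum_is_i\nu_ib_i^\top)$. Its kernel contains the invertible matrix $S_0=\operatorname{diag}(s_i)$ with $s_i=mr-n$ for $i\le mr$ and $s_i=1$ otherwise.

With the adjoint taken for the trace inner products, the matrix
$$S:=S_0-\mathcal L^*(\mathcal L\mathcal L^*)^{-1}\mathcal L(S_0)$$
is rational in $(A,B,C)$, lies in $\ker\mathcal L$, and equals $S_0$ at $(A_0,B_0,C_0)$. It is therefore defined and invertible outside a proper algebraic set. Since $N(C)^\top SB=0$ means $\operatorname{im}(SB)\subset\operatorname{im}C^\top$, we obtain (6).

A change of state coordinates preserves (6) if $S$ is transformed by congruence. For $A=\operatorname{diag}(A_u,A_s)$, the off-diagonal blocks of $S$ vanish because $A_u$ and $A_s$ have disjoint spectra. Hence the unstable part is symmetrizable, and Theorem 6 applies.

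**Part (b).** If (5) is causally stabilizable on no range, there is nothing to prove. Otherwise $(A_u,B_u)$ is controllable. Since $m=1$, each eigenspace of $A_u$ is then one-dimensional.

By detectability, $C_u$ vanishes on none of these finitely many eigenspaces. Hence neither does $WC_u$ for a suitable real row $W$. The triple $(A_u,B_u,WC_u)$ and its transpose are then minimal realizations of the same scalar transfer function. The similarity between them satisfies (6), and Theorem 6 applies.

**Part (c).** By rescaling time, we may assume that $T_{\max}=1$. We start from a plant whose samples lose observability at the dwell-time $1$. We then show that a small perturbation repairs this for LTV controllers, but not for LTI controllers.

**Step 1: A Nominal Plant.** The hypothesis is equivalent to $(m-1)(n-p)\ge p$. Thus $m\ge2$ and $\ell:=\lceil p/(m-1)\rceil\le n-p$. Write $p=p_1+\dots+p_\ell$ with $1\le p_j\le m-1$, and let $n_j:=p_j+1$. Then $2\le n_j\le m$ and $\sum_jn_j=p+\ell\le n$.

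Let $\Omega_j\in\mathbb R^{n_j\times n_j}$ be skew-symmetric with distinct eigenvalues in $2\pi\mathrm i\mathbb Z$. Then $A_j:=jI+\Omega_j$ satisfies $e^{A_j}=e^jI$ and has a cyclic vector $\nu_j$. Choose $C_j\in\mathbb R^{p_j\times n_j}$ with kernel spanned by $\nu_j$, and $B_j\in\mathbb R^{n_j\times m}$ of full row rank. Set
$$A_u:=\operatorname{diag}(A_j),\qquad C_u:=\operatorname{diag}(C_j),\qquad N:=\operatorname{diag}(\nu_j),$$
and let $B_u$ be the block column with entries $B_j$. The columns of $N$ form a basis of $\ker C_u$. The nominal plant is
$$A=\operatorname{diag}(A_u,-I_{n-p-\ell}),\qquad B=\begin{pmatrix}B_u\\0\end{pmatrix},\qquad C=\begin{pmatrix}C_u&0\end{pmatrix}.$$

**Step 2: Choice of $\eta$.** Every left eigenvector of $e^{A_u}$ is supported in one block $j$. The corresponding block $(e^j-1)A_j^{-1}B_j$ of $\Gamma(1)B$ has full row rank. By the Hautus test, there are $K$ and $P\succ0$ with $\Phi(1)^\top P\Phi(1)\prec P$.

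For sufficiently small $\eta\in(0,1/2)$, the inequality $\Phi(T)^\top P\Phi(T)\prec P$ holds on $[1-\eta,1]$ for all plants $((1-\delta)A,B,C)$ with $0\le\delta\le\eta$.

The analytic function $C_je^{A_j\tau}\nu_j$ is not identically zero, because $\nu_j$ is cyclic and $n_j\ge2$. Its zeros are therefore isolated. After decreasing $\eta$, the block diagonal matrix
$$Z(\tau):=C_ue^{A_u\tau}N$$
has full column rank for all $\tau\in[1-2\eta,1)$. Now fix any range $\mathcal T=[T_{\min},1]$ with $T_{\min}\ge1-\eta$.

**Step 3: Excluding LTI Controllers.** We claim that
$$\max_{T\in\mathcal T}\|N^\top e^{A_u^\top T}\xi_u\|>\|N^\top\xi_u\|\quad\text{for all }\xi_u\ne0. \tag{A.2}$$
If $N^\top\xi_u\ne0$, take $T=1$ and use $N^\top e^{A_u^\top}=\operatorname{diag}(e^j)N^\top$. If $N^\top\xi_u=0$, the left-hand side is still positive. Otherwise, analyticity and cyclicity of the vectors $\nu_j$ would give $\xi_u=0$.

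For plants near the nominal one, the unstable invariant subspace has a basis $J$ that depends continuously on the plant. Define $A_u$ by $AJ=JA_u$, set $C_u:=CJ$, and choose a continuous basis $N$ of $\ker C_u$. This is possible because $C_u$ keeps full row rank. By compactness of the unit sphere, (A.2) holds on an open neighborhood $\mathcal O$ of the nominal plant.

Take a plant in $\mathcal O$ and any strategy for its transpose (7). The vector $\xi_u:=J^\top\xi$ obeys $\dot\xi_u=A_u^\top\xi_u$, and its jumps $C_u^\top w(k)$ leave $N^\top\xi_u$ unchanged. Moreover, $\xi_u(t_k)$ does not depend on $t_{k+1}$.

Starting from $N^\top\xi_u(0)\ne0$, we can thus use (A.2) to choose the dwell-times successively so that $\|N^\top\xi_u(t_k)\|$ increases. Hence (7) is not causally stabilizable. By Theorem 3, no plant in $\mathcal O$ has a stabilizing LTI controller.

**Step 4: Constructing an LTV Controller.** Return to the nominal matrices, and fix $\delta\in(0,\eta]$ such that $((1-\delta)A,B,C)\in\mathcal O$. For $T\in\mathcal T$, we have $\tau:=(1-\delta)T\in[1-2\eta,1)$. The gain
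$$L_u(T):=C_u^\dagger+(I-C_u^\dagger C_u)e^{A_u\tau}NZ(\tau)^\dagger$$
is therefore continuous on $\mathcal T$. It satisfies $C_uL_u=I$ and $L_uZ=e^{A_u\tau}N$.

Consequently, $(I-L_u(T)C_u)e^{A_u\tau}$ maps into the fixed subspace $\ker C_u$ and vanishes on it. This family is strictly block triangular in a fixed basis, so it is contractive.

Let $L$ be $L_u$ padded with zero rows. By Lemma 1(b) and Step 2, both families in (9) are contractive for the plant $((1-\delta)A,B,C)$. The corresponding controller (8) is thus certifying. The inequalities (2) are strict and are imposed on compact intervals, so the same controller and certificate work for an open set of plants contained in $\mathcal O$. ∎

### Proof of Theorem 7

Clearly (iii) implies (i).

**Step 1: From (i) to (ii).** By Lemma 1(a), the closed-loop return map satisfies $\Lambda Y\Lambda^\top\prec Y$ for some $Y\succ0$. Partition $Y$ according to $(x,u,x_c)$ and set $K:=Y_{21}Y_{11}^{-1}$. The first block row of $\Lambda(T)$ is $(e^{AT}\ \ \Gamma(T)B\ \ 0)$, and a Schur complement gives
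$$\begin{pmatrix}Y_{11}&Y_{12}\\Y_{21}&Y_{22}\end{pmatrix}\succeq\begin{pmatrix}I\\K\end{pmatrix}Y_{11}\begin{pmatrix}I\\K\end{pmatrix}^{\!\top}.$$
Hence $\Phi Y_{11}\Phi^\top\prec Y_{11}$ on $\mathcal T$.

**Step 2: A Constant Impulsive Gain.** Suppose that (ii) holds, and let $A_K:=A+BK$. Then $\Phi=I+\Gamma A_K$. The matrix $A_K$ is invertible, since a contractive family has no nonzero fixed vector. Therefore
$$A_K\Phi(T)A_K^{-1}=e^{AT}+BK\Gamma(T)$$
is contractive with some matrix $\tilde P\succ0$.

Define $P\succ0$ by $\|v_u\|_P:=\min_{v_s}\|(v_u,v_s)\|_{\tilde P}$. Applying the contraction to a minimizing vector shows that
$$\min_w\|e^{A_uT}v_u+B_uw\|_P<\|v_u\|_P\quad\text{for }v_u\ne0,\ T\in\mathcal T.$$
The minimum is attained at $w=-He^{A_uT}v_u$, where $H:=(B_u^\top PB_u)^\dagger B_u^\top P$. With $\Pi:=I-B_uH$, the family $\Pi e^{A_uT}$ is thus contractive with the matrix $P$.

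For small $\varepsilon>0$, the matrix $Q:=\Pi^\top P\Pi+\varepsilon I$ then satisfies $e^{A_u^\top T}Qe^{A_uT}\prec P$ on $\mathcal T$. This gives
$$\Pi^\top e^{A_u^\top T}Qe^{A_uT}\Pi\preceq\Pi^\top P\Pi\prec Q,$$
so $e^{A_uT}\Pi$ is contractive as well.

**Step 3: The Observer Gain.** With $S,W$ from (6) for the unstable part, set
$$L_u:=S^{-\top}H^\top W,\qquad L:=\begin{pmatrix}L_u\\0\end{pmatrix}.$$
Then $(I-L_uC_u)e^{A_uT}=(Se^{A_uT}\Pi S^{-1})^\top$ is contractive. The family $E$ is block triangular, and its other diagonal block $e^{A_sT}$ is contractive because $A_s$ is Hurwitz. Hence $E$ is contractive, which proves (iii). ∎

### Proof of Proposition 9

**Step 1: LTV Controllers.** If $T_{\max}\ge\pi/\alpha$, the sequence $t_k=k\pi/\alpha$ is admissible. For $x(0)=(0,1)^\top$ and $x_c(0)=0$, all samples and inputs then vanish while $x$ grows.

If $T_{\max}<\pi/\alpha$, choose $K$ such that $A+BK$ is Hurwitz. Let $u=K\hat x$ and $\dot{\hat x}=A\hat x+Bu$, and update $\hat x$ as in (8) with $L(T)=(1,\cot\alpha T)^\top$. Then $E(T)$ maps into $\ker C$ and vanishes on it. In the coordinates $(x-\hat x,x)$, the return map is block triangular with diagonal blocks $E(T)$ and $e^{(A+BK)T}$. Lemma 1 gives stability.

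**Step 2: LTI Controllers.** Let $T_{\max}<\pi/\alpha$. By Theorem 3, it remains to decide whether
$$\dot\xi=A^\top\xi,\qquad\xi(t_k)=\xi(t_k^-)+C^\top w(k)$$
is causally stabilizable. The input sets $\xi_1(t_k)$ freely. With $T=t_{k+1}-t_k$, we have
$$\xi_2(t_{k+1})=e^{T/2}\big(\xi_1(t_k)\sin\alpha T+\xi_2(t_k)\cos\alpha T\big).$$
If some $\kappa$ satisfies $e^{T/2}|\cos\alpha T-\kappa\sin\alpha T|<1$ on $\mathcal T$, the choice $\xi_1(t_k)=-\kappa\xi_2(t_k)$ is stabilizing. If there is no such $\kappa$, then against any strategy the dwell-times can be chosen so that $|\xi_2(t_k)|$ never decreases.

The condition on $\kappa$ reads $b_-<\kappa<b_+$ on $\mathcal T$, where
$$b_\pm(T):=\frac{\cos\alpha T\pm e^{-T/2}}{\sin\alpha T}.$$
We have $b_\pm'=-(\alpha\pm\psi)/\sin^2\alpha T$ with $\psi(T):=e^{-T/2}(\alpha\cos\alpha T+\tfrac12\sin\alpha T)$. Since
$$\psi'(T)=-(\alpha^2+\tfrac14)e^{-T/2}\sin\alpha T,$$
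the function $\psi$ decreases on $(0,\pi/\alpha)$ from $\alpha$ to $-\alpha e^{-\pi/(2\alpha)}$. Thus $|\psi|<\alpha$ there, and both $b_-$ and $b_+$ decrease.

A suitable $\kappa$ therefore exists if and only if $b_-(T_{\min})<b_+(T_{\max})$. Multiplying by the two positive denominators gives (10). ∎
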